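# Termination of the Restricted Chase Is Undecidable for Horn-$\mathcal{SHIF}$ Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoners that materialise the consequences of an ontology rely on acyclicity notions to ensure that the chase stops. Such notions are sufficient but not necessary. We show that, for the restricted chase, this gap cannot be closed even in a standard description logic with decidable query answering. Our logic is Horn-$\mathcal{ALCHIF}$, the transitivity-free fragment of Horn-$\mathcal{SHIF}$, with qualified at-most-one restrictions. It is undecidable whether all fair restricted chase sequences of such a TBox are finite on all instances, and this remains so if datalog and equality rules have priority. The terminating TBoxes are not even recursively enumerable, so no effective hierarchy of acyclicity notions captures them.

We also consider termination on a given instance. With arbitrary fair orders and without the unique name assumption, this problem is $\Pi^1_1$-complete for one fixed TBox, and thus as hard as for arbitrary existential rules. For the deterministic strategy that saturates the datalog rules and then applies all active generating rules in parallel, termination on a given instance is undecidable even without at-most restrictions.

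## 1. Introduction

Horn description logics (DLs) underpin the fragments of OWL 2 whose axioms can be read as existential rules. Conjunctive queries over such an ontology can be answered by *materialisation*: the chase adds facts until all rules are satisfied, and queries are evaluated in the result. This works only if the chase stops.

Cuenca Grau et al. (2013) proposed acyclicity notions as a way to obtain this guarantee, and they found that their notions MFA and MSA cover many ontologies used in practice. They also identified equality as an obstacle. With an explicit axiomatisation of equality, the skolem chase diverges on very simple rules. The *restricted* (also called standard or nonoblivious) chase of Fagin, Kolaitis, Miller, and Popa (2005) behaves better, because it merges equal terms and introduces a term only if no suitable one exists.

### 1.1 Acyclicity Notions and Exact Termination Tests

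Several later notions target the restricted chase directly (Carral, Feier, & Hitzler, 2016; Carral, Dragoste, & Krötzsch, 2017; Carral & Urbani, 2020; Karimi, Zhang, & You, 2021). Some of them form hierarchies in which a parameter trades cost for generality. It is natural to ask whether this line of work can end in an exact test for ontologies.

For arbitrary existential rules it cannot. Chase termination is undecidable (Deutsch, Nash, & Remmel, 2008; Gogacz & Marcinkowski, 2014), and termination of all fair restricted chase sequences is $\Pi^1_1$-complete (Carral, Gerlach, Larroque, & Thomazo, 2025). These proofs use rules that are not available in DLs such as Horn-$\mathcal{SHIF}$, where query answering is in ExpTime (Eiter, Gottlob, Ortiz, & Šimkus, 2008).

The results for classes closer to DLs are positive. Termination on all instances is decidable for the skolem chase of guarded rules (Calautti, Gottlob, & Pieris, 2015). It is also decidable for the restricted chase of single-head guarded rules (Gogacz, Marcinkowski, & Pieris, 2020) and of linear rules (Leclère, Mugnier, Thomazo, & Ulliana, 2019; Gerlach, Larroque, Marcinkowski, & Ostropolski-Nalewaja, 2025). None of these results covers equality. Larroque and Manière (2026) showed that decidable query answering does not imply decidable termination, using a class of rule sets constructed for this purpose. To the best of our knowledge, no such result was known for a standard DL.

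### 1.2 Our Contributions

We answer the question negatively for the logic Horn-$\mathcal{SHIF}$ of Cuenca Grau et al. (2013), in their normal form and without using transitivity.

- Termination of all fair restricted chase sequences on all instances is undecidable, with or without priority for datalog and equality rules. Moreover, every sound and recursively enumerable criterion misses a terminating TBox (Theorem 11 and Corollary 12).
- For one fixed TBox, termination of all fair restricted chase sequences on a given instance is $\Pi^1_1$-complete (Theorem 13). Here the order of rule applications is unrestricted, and names need not be unique.
- Both results also hold for guarded multi-head rules over unary and binary predicates together with two keys (Corollary 14).
- For the deterministic parallel chase of Carral et al. (2016), termination on a given instance is undecidable already for Horn-$\mathcal{ALCHI}$, which has no equality (Theorem 15).

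The first result separates the two chase variants. Universal termination of the skolem chase is recursively enumerable (Marnette, 2009), so allowing deeper and deeper nesting of function symbols in MFA eventually captures every terminating rule set. No comparable hierarchy exists for the restricted chase of Horn-$\mathcal{SHIF}$ TBoxes.

The TBoxes in our main reduction have a finite universal model on every instance. The computation is carried by the order in which terms are created and merged. Our starting point is the repeated creation and merging of terms known from DL tableau calculi (Baader & Sattler, 2001). We also use terms that satisfy every rule, as in the critical instance of Marnette (2009). Our use of fairness adapts the *emergency brake* of Krötzsch, Marx, and Rudolph (2019), which Carral et al. (2025) used to express recurrence. Their rules link each new term to a brake. Our logic cannot do this, so our brakes act locally, by merging into the simulated tape.

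## 2. Preliminaries

### 2.1 Horn Description Logics

A *role* is a binary predicate $R$ or its inverse $R^-$, where $R^-(x,y)$ stands for $R(y,x)$. A (normalised) Horn-$\mathcal{ALCHIF}$ *TBox* is a finite set of axioms of the types in Table 1, where $A,B,C$ are unary predicates and $\rho,\sigma$ are roles. These are Types 1–5 of Cuenca Grau et al. (2013, Table 1). Horn-$\mathcal{SHIF}$ adds transitivity, and Horn-$\mathcal{ALCHI}$ omits Type 2. Axioms of Type 1 are *generating*. An *instance* is a finite set of equality-free facts over constants. We do not make the unique name assumption.

| Type | Axiom | Rule |
|---|---|---|
| 1 | $A\sqsubseteq\exists\rho.B$ | $A(x)\to\exists y.[\rho(x,y)\wedge B(y)]$ |
| 2 | $A\sqsubseteq{\le}1\,\rho.B$ | $A(x)\wedge\rho(x,y)\wedge B(y)\wedge\rho(x,z)\wedge B(z)\to y\approx z$ |
| 3 | $A\sqcap B\sqsubseteq C$ | $A(x)\wedge B(x)\to C(x)$ |
| 4 | $A\sqsubseteq\forall\rho.B$ | $A(x)\wedge\rho(x,y)\to B(y)$ |
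| 5 | $\rho\sqsubseteq\sigma$ | $\rho(x,y)\to\sigma(x,y)$ |

Table 1: Axioms and their rules

### 2.2 The Restricted Chase

At each point of the chase, the terms (constants and nulls) are partitioned into *nodes*, and facts are stated about nodes. Initially, each constant is a node by itself.

A *trigger* is an axiom together with a match of its body. It is *active* if its head is not satisfied. Applying an active trigger has the following effect.

- For Type 1, it adds a fresh null as a new node, together with the two head facts. The matched node is the *creator* of the null.
- For Type 2, it merges two nodes. The new node inherits their terms and facts.
- For Types 3–5, it adds the head fact.

We follow nodes and triggers through merges. Thus facts persist, and a satisfied head stays satisfied.

A *chase sequence* for a TBox $\mathcal T$ and an instance $I$ starts from $I$ and applies one active trigger at a time. It is *fair* if every trigger that is active at some point later becomes inactive. It is *datalog-first* if it applies a generating trigger only when no trigger of Types 2–5 is active. We say that $\mathcal T$ *terminates on* $I$ if all fair chase sequences for $\mathcal T$ and $I$ are finite, and that it *terminates universally* if this holds for all $I$. *Datalog-first termination* refers only to the fair datalog-first sequences.

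To *saturate* is to apply triggers of Types 2–5 until none is active. This takes finitely many steps, since every chase sequence with finitely many terms is finite.

We use two abbreviations. First, we write $C\sqsubseteq A$ and $C\sqsubseteq\exists\rho.A$, where $C$ is a conjunction of unary predicates and concepts $\exists\sigma.B$. Such an axiom is normalised using fresh predicates: each $\exists\sigma.B$ is named by an axiom $B\sqsubseteq\forall\sigma^-.A'$, and the conjunction is named by axioms of Type 3.

Second, $C\rightsquigarrow A$ stands for the axioms $C\sqsubseteq\exists G.\hat A$ and $\exists G.\hat A\sqsubseteq A$, where $\hat A$ is fresh and the role $G$ has no other use. This is the familiar device of delaying a datalog rule by a dummy quantifier. We call the new null a *gate*. A gate never gains further facts and is never merged.

An instance may assert the fresh predicates of arbitrary constants. However, if a node contains no constant and satisfies the name of $C$, then $C$ is true at that node. We use this observation throughout.

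### 2.3 Queue Machines

A *queue machine* $\mathcal M$ has a finite alphabet containing $\#$ and $\star$, and a finite directed graph of *instructions*, some of which are initial. Each instruction is labelled $\mathsf{enq}(a)$, $\mathsf{deq}(a)$, or $\mathsf{halt}$. We assume that the first two forms occur and that halt instructions have no successors.

The queue initially contains $\#$. Instruction $\mathsf{enq}(a)$ appends $a$. Instruction $\mathsf{deq}(a)$ is executable if the queue is $au$ with $u$ nonempty, and it leaves $u$. A *run* is a path from an initial instruction whose instructions are executable in turn. It is *recurrent* if it executes $\mathsf{enq}(\star)$ infinitely often.

**Proposition 1.**

1. *For queue machines without $\mathsf{enq}(\star)$, the existence of a run ending in $\mathsf{halt}$ is $\Sigma^0_1$-complete.*
2. *There are a queue machine $\mathcal U$ without $\mathsf{halt}$ and finite runs $\pi_x$, computable from $x\in\{0,1\}^+$, such that it is $\Sigma^1_1$-hard to decide whether $\pi_x$ extends to a recurrent run. Each $\pi_x$ ends with an enqueue instruction followed by its only successor, a dequeue instruction. Every infinite extension of $\pi_x$ dequeues infinitely often.*

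*Proof.* We use the standard simulation of a Turing machine by a queue. The queue holds a padded configuration followed by $\#$, and one rotation of the queue performs one step. This proves the first claim.

For the second claim, it is $\Sigma^1_1$-complete whether a nondeterministic Turing machine has a computation from the empty tape that visits a given state infinitely often (Harel, 1986). Machine $\mathcal U$ enqueues an arbitrary word $x$ and then executes $\mathsf{enq}(\#)$ and $\mathsf{deq}(\#)$. This run is $\pi_x$. It then simulates the Turing machine coded by $x$. It enqueues $\star$ at each visit to the given state, and it discards each $\star$ that reaches the front of the queue. $\square$

## 3. Encoding Queue Machines

In Section 3.1 we explain the idea of the encoding. In Section 3.2 we translate a queue machine into a finite state graph, and in Section 3.3 we translate this graph into a TBox.

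### 3.1 Computing by Merging

**Example 2.** *Let $\mathcal T$ consist of $A\sqsubseteq\exists R.A$, $A\sqsubseteq M$, and $M\sqsubseteq{\le}1\,R.M$, and let $I=\{M(a),R(a,a),R(a,b),A(b)\}$. The chase can create a successor $n_1$ of $b$, derive $M(b)$, and merge $b$ with $a$. Now $n_1$ has taken the place of $b$, so these steps can be repeated. The resulting sequence is fair and infinite, although it never has more than three nodes.* ◇

If the loop in Example 2 is replaced by a long path, the nulls travel along it: each creates its successor and then merges into the path. We call such nulls *walkers*, and we use the path as a tape. A walker writes by merging its labels into a cell. It tests for the absence of a label by applying a generating rule that the label would have blocked.

A walker must not create two successors, and the states it leaves on the tape must not start new computations. We therefore give each walker *blockers*, which are nulls that can acquire every state. A walker may move only when all of its other moves are already satisfied, and it may merge only when its blockers carry all states.

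Fairness eventually merges the blockers into the tape, which spoils the affected cells. We use this to stop unwanted computations. Spoiled cells can also fold together, however, and a walker may then jump over them. We keep two copies of the read position so that a jump of either copy destroys the other.

### 3.2 The State Graph

Fix a queue machine $\mathcal M$. Each enqueue instruction $\ell$ has a *token* $\ell^0$ of type 0. Each dequeue instruction $\ell$ has tokens $\ell^1$ and $\ell^2$ of types 1 and 2. A *mark* is a token or a letter. Intuitively, a token of type 0 marks the end of the queue and tokens of types 1 and 2 mark its front. Each token names the instruction that will consume it.

Each *state* $q$ has a role $\rho_q\in\{P,Q,N,R,R^-\}$, and it may *read* and *write* sets of marks. It is of one of three kinds: a *visitor* merges into a cell, a *builder* becomes a new cell, and a *ghost* never merges. The role $R$ points to the right along the tape, $P$ and $Q$ are used to move right and left, and $N$ leads to a new tape.

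The state $\mathsf{start}$ is a builder with role $N$ that writes $\star$. All other states belong to *commands*, which are the sequences of states in Table 2.

| Command | First state | Second state | Third state |
|---|---|---|---|
| $\mathsf{right}(U,W)$ | $P$, visitor, reads $U$ | $R^-$, ghost | $P$, visitor, writes $W$ |
| $\mathsf{left}(U)$ | $Q$, visitor, reads $U$ | $R$, ghost | $Q$, visitor |
| $\mathsf{build}(W)$ | $P$, builder | $R^-$, ghost | $P$, visitor, writes $W$ |
| $\mathsf{take}(\tau)$ | $P$, ghost, reads $\{\tau\}$ | $R^-$, visitor | none |

Table 2: Commands

**Definition 3.** *Let $\mathsf{roam}=(\mathsf{left}(\emptyset)+\mathsf{right}(\emptyset,\emptyset))^*$, and let $\tau_r$ range over the tokens of type $r$. The* start block *is the regular expression*
$$\mathsf{start}\cdot\sum_{\tau_0,\tau_1,\tau_2}\mathsf{build}(\{\#,\tau_0,\tau_1,\tau_2\}).$$
*The block of an instruction $\ell$ labelled $\mathsf{enq}(a)$ is*
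$$\mathsf{roam}\cdot\big(\mathsf{left}(\{\star\})+\mathsf{right}(\{\star\},\emptyset)\big)\cdot\mathsf{roam}\cdot\mathsf{take}(\ell^0)\cdot\sum_{\tau_0}\mathsf{build}(\{a,\tau_0\}).$$
*The block of an instruction $\ell$ labelled $\mathsf{deq}(a)$ is*
$$\mathsf{roam}\cdot\mathsf{take}(\ell^1)\cdot\sum_{\tau_1}\mathsf{right}(\{a\},\{\tau_1\})\cdot\mathsf{roam}\cdot\mathsf{take}(\ell^2)\cdot\sum_{\tau_2}\mathsf{right}(\emptyset,\{\tau_2\}).$$
*The block of a halt instruction is the start block. The start block is followed by the blocks of the initial instructions, and every other block by the blocks of its instruction's successors.*

*Each occurrence of a command in these expressions has its own states. We write $q\to s$ if $s$ follows $q$ within an occurrence, or if $q$ ends an occurrence and $s$ begins one that may come next. Here $\mathsf{start}$ counts as an occurrence with one state.*

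Note that each token is read by exactly one occurrence of a command.

### 3.3 The TBox

States and marks are used as unary predicates. The *back role* $\beta_q$ of a state $q$ is $R^-$ if $\rho_q\in\{P,R\}$, it is $R$ if $\rho_q\in\{Q,R^-\}$, and it is $N^-$ if $\rho_q=N$. In each command, the role of the second state is the back role of the first.

**Definition 4.** *Let $q,s,s'$ range over the states and $L$ over $\{P,Q,N\}$, and let $\mathit{Blocked}$ abbreviate $\bigsqcap_s\exists\rho_s.s$. The TBox $\mathcal T_{\mathcal M}$ consists of the following axioms.*

$$P\sqsubseteq R\qquad Q\sqsubseteq R^-\qquad D\sqsubseteq D^-\qquad D\sqsubseteq L\tag{1}$$

$$\mathsf{Ready}\sqsubseteq{\le}1\,R.M\qquad\mathsf{Ready}\sqsubseteq{\le}1\,R^-.M\tag{2}$$

$$\mathsf{Init}\sqsubseteq\mathsf{Ready}\qquad\mathsf{Init}\sqsubseteq\exists N.\mathsf{start}\tag{3}$$

$$q\sqcap\exists\beta_q.\mathsf{Ready}\sqsubseteq\mathsf{Awake}\tag{4}$$

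$$\mathsf{Awake}\sqsubseteq\exists L.X\tag{5}$$

$$X\sqsubseteq\exists D.Y\tag{6}$$

$$X\sqsubseteq Y\qquad\exists D.Y\sqsubseteq X\tag{7}$$

$$X\sqcap\bigsqcap_L\exists L.X\rightsquigarrow s\tag{8}$$

$$q\sqcap\mathsf{Awake}\sqcap\bigsqcap_{\mu\text{ read by }q}\exists\rho_q^-.\mu\ \sqcap\bigsqcap_{s'\ne s}\exists\rho_{s'}.s'\sqsubseteq\exists\rho_s.s\qquad\text{if }q\to s\tag{9}$$

$$\mathit{Blocked}\sqcap\bigsqcap_s s\sqsubseteq\mathsf{Full}\qquad\mathsf{Full}\sqcap\exists D.\mathsf{Full}\sqsubseteq\mathsf{Done}\tag{10}$$

$$\mathsf{Awake}\sqcap\mathit{Blocked}\sqcap\bigsqcap_L\exists L.\mathsf{Done}\sqsubseteq\mathsf{Sealed}\tag{11}$$

$$q\sqcap\mathsf{Sealed}\rightsquigarrow M\qquad\text{if }q\text{ is not a ghost}\tag{12}$$

$$q\sqcap\mathsf{Sealed}\sqsubseteq\mathsf{Ready}\qquad\text{if }q\text{ is not a visitor}\tag{13}$$

$$q\sqsubseteq\mu\qquad\text{if }q\text{ writes }\mu\tag{14}$$

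## 4. Properties of Arbitrary Chase Sequences

In this section we fix a chase sequence for $\mathcal T_{\mathcal M}$ and an arbitrary instance, which may use all predicates of the normalised TBox. Fairness is needed only in Lemma 8.

### 4.1 Walkers and Lineages

A *walker* is a null created by (3) or (9), and *its state* is the state with which it is created. A walker is *sealed* once its node satisfies $\mathsf{Sealed}$, and it is *young* until then.

Nulls created by (5) and (6) are *front* and *back* terms, respectively. A front term is *regular* if it is created by a node consisting of a single young walker, its *owner*. A back term is regular if it is created by a regular front term whose owner is still young, and it then has the same owner. The two terms form a *blocker*. Constants and all other front and back terms are *irregular*. The *family* of a young walker consists of the walker, the terms it owns, and the walkers it has created.

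**Lemma 5.** *Let $w$ be a walker with state $q$.*

1. *While $w$ is young, each member of its family is a node by itself and satisfies neither $M$ nor $\mathsf{Ready}$, and only $w$ can satisfy $\mathsf{Awake}$. Moreover, $w$ creates at most one walker, and at most one blocker for each $L$.*
2. *If $w$ is young and creates a walker with state $s$, then $q\to s$. At that moment the creator of $w$ satisfies $\mathsf{Ready}$ and all marks read by $q$. If $\rho_s=\beta_q$, then the creator does not satisfy $s$.*
3. *Once $w$ is sealed, it has a blocker for each $L$. The six blocker terms satisfy $\mathsf{Full}$ and all states. The heads of (5) and (9) hold at these terms and at $w$.*

*Proof.* (Claim 1) We use induction on the steps during which $w$ is young. No member of the family is merged, since none satisfies $M$. Apart from gates, the only neighbour of the family is the creator of $w$, which is adjacent only to $w$. Hence no other member has a $\mathsf{Ready}$ neighbour. Such a member does not become $\mathsf{Awake}$, so (5), (9), and (11) do not apply to it. Thus no member satisfies $\mathsf{Sealed}$, and (12) and (13) do not apply.

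Each generating axiom is applied at most once at each member. After one application of (9), $w$ satisfies $\mathit{Blocked}$, so no second application is possible. Note also that $w$ and the walker it creates have no $D$-edges. They therefore obtain neither $X$ nor a second state.

(Claim 2) The only state at $w$ is $q$, so $q\to s$. By Claim 1, the $\mathsf{Ready}$ neighbour required by (4) is the creator. Hence the $\beta_q$-edge from $w$ to the creator is present. If $\rho_s=\beta_q$ and the creator satisfied $s$, the trigger would be inactive. Finally, a state that reads marks has role $P$ or $Q$, and the creator is the only node with such an edge to $w$.

(Claim 3) Consider the application of (11) that seals $w$. No $L$-edge leads from $w$ to its creator, and a walker created by $w$ has only one state. The $L$-successor satisfying $\mathsf{Done}$ is therefore a front term of $w$, whose only $D$-neighbour is its back term. By (10), both terms satisfy $\mathsf{Full}$, $\mathit{Blocked}$, and all states. They obtained the states from (8), so they satisfy the heads of (5). By (11), $w$ satisfies $\mathit{Blocked}$, and its front terms witness the heads of (5). $\square$

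**Lemma 6.** *If a node consists only of walkers, then its states are those of its members, and each of its marks is written by one of these states. If it satisfies $\mathsf{Ready}$, then it contains a builder or a ghost. A ghost is never merged.*

*Proof.* By induction on the sequence, such a node has no $D$-edge and does not satisfy $X$. Hence (8) is never applied to it, and the first claims follow from (13) and (14). In particular, a node consisting of one ghost never obtains $M$. $\square$

If a young walker creates a walker, we call the latter its *successor*. A *lineage* is a maximal chain of successors. By Lemma 5, the lineages partition the walkers, and the states along a lineage form a path in the state graph.

**Lemma 7.**

1. *At a node without irregular terms, a trigger of (5) or (9) is active only if the node is a young walker. A trigger of (6) is active there only if the node is a front term of a young walker.*
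2. *There are finitely many irregular terms and finitely many lineages. If the chase sequence is infinite, then some lineage is infinite.*

*Proof.* Suppose that (5) is active at a node without constants. The node is $\mathsf{Awake}$, so it has a state. If this state came from (8), the head of (5) would hold. The node therefore contains a walker. By Lemma 5, this walker is young and alone in the node.

Suppose that (6) is active at a node without constants and without irregular front terms. The label $X$ did not come from (7), since the head would then hold. The node therefore contains a regular front term. By Lemma 5, its owner is young and it is alone in the node.

Suppose that (9) is active at a node without irregular terms. The node is $\mathsf{Awake}$ and does not satisfy $\mathit{Blocked}$. By Lemma 5 it contains no blocker term and no sealed walker, so it is a young walker. This proves Claim 1.

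For each term, each generating axiom is applied at most once at the nodes containing that term. By the first paragraph, there are thus finitely many irregular front terms. By the second, there are finitely many irregular back terms. Since $\mathsf{Init}$ is never derived, the third shows that only finitely many walkers are not successors. Hence there are finitely many lineages.

If all lineages are finite, then there are finitely many walkers and blockers, and so also finitely many gates. The chase sequence is then finite. $\square$

### 4.2 The Effect of Fairness

Let $v,a,b$ be consecutive walkers of a lineage, where $a$ and $b$ have the first and second state of a command. We call the creation of $b$ the *test* of this command. Its *subject* is the node of $v$ at that moment.

The walker $v$ is not a ghost, so the subject contains no ghost. By Lemma 5(2), the subject satisfies $\mathsf{Ready}$ and the marks read by the command, but not the state of $b$. By Lemma 5(1) and (3), a regular blocker term that shares a node with another term satisfies all states. Hence *a subject contains no regular blocker term*.

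**Lemma 8.** *If the chase sequence is fair and infinite, then infinitely many walkers have a state that writes $\star$.*

*Proof.* Assume otherwise. In particular, only finitely many walkers have state $\mathsf{start}$. We first show that each term lies in the subjects of only finitely many tests.

Consider a test with $v,a,b$ as above. Apart from finitely many tests, $v$ does not have state $\mathsf{start}$ and is the successor of a walker $u$. Let $q$ be the state of $v$. Since $v$ created $a$, the node of $u$ is $\mathsf{Ready}$, so $u$ is sealed. Let $x$ be the front term of $u$ for $P$ if $\rho_q=P$, and the front term for $Q$ if $\rho_q\in\{Q,R^-\}$.

By fairness and (1), both $x$ and $v$ eventually have a $\beta_q$-edge to $u$. Since $x$ satisfies $q$, it becomes $\mathsf{Awake}$. Its back term becomes $\mathsf{Done}$ and becomes an $L$-successor of $x$ for each $L$. Hence $x$ obtains $\mathsf{Sealed}$ and then $M$. The subject is $\mathsf{Ready}$, so $v$ is sealed and obtains $M$ too. Axiom (2) at $u$ thus eventually puts $x$ and $v$ in the same node. After that, no term of this subject lies in another subject, which proves the claim.

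By Lemma 6, the subject of a command that reads $\star$ contains an irregular term or a walker that writes $\star$. There are finitely many such terms, and so finitely many such tests. By Definition 3, between any two $\mathsf{build}$ commands of a lineage there is a $\mathsf{start}$ walker or a command that reads $\star$. As there are finitely many lineages, there are finitely many builders.

Every subject is $\mathsf{Ready}$, so by Lemma 6 it contains an irregular term or a builder. Hence there are finitely many tests altogether. But Lemma 7 provides an infinite lineage, which performs infinitely many tests. This is a contradiction. $\square$

### 4.3 Faithfulness

The instance may start lineages in the middle of a computation, and these may interfere with one another. We next show that a lineage behaves correctly after it passes through $\mathsf{start}$.

**Lemma 9.** *Let $v_0$ be a walker with state $\mathsf{start}$. The instructions whose blocks its lineage completes after $v_0$, and before the next $\mathsf{start}$ walker, form a run of $\mathcal M$. If there is a next $\mathsf{start}$ walker, then this run can be extended by a halt instruction.*

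*Proof.* The *stage* of $v_0$ consists of the walkers from $v_0$ up to, but excluding, the next $\mathsf{start}$ walker, together with their blockers for $P$ and $Q$.

By Lemma 7(1) and induction on the sequence, terms of the stage are merged only with each other, and their nodes are joined to other nodes only by $N$- and $G$-edges. Indeed, $v_0$ is created with an $N$-edge, every null created at a stage node with a role other than $N$ or $G$ belongs to the stage, and (2) merges only along $R$-edges. We call a stage node *spoiled* if it contains a blocker term. Spoiled nodes stay spoiled, and subjects are not spoiled.

(*The shape of the stage.*) For each stage term other than $v_0$, draw an arc between its node and its creator. The arc points away from the creator for roles $P$ and $R$, towards it for $Q$ and $R^-$, and both ways for $D$. By (1), every $R$-edge between stage nodes is an arc.

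The underlying undirected graph is always a tree, and both ends of every two-way edge are spoiled. To see this, note that creating a null adds a leaf. A merge identifies two nodes that both have an arc from, or both have an arc to, a common node. It thus folds two edges of the tree into one and identifies no other edges. The new edge is two-way only if one of the old edges was.

A closed walk in a tree traverses each of its edges in both directions. We therefore have the following property.

> (♦) Every node on a closed directed walk of positive length is spoiled.

(*Locating the commands.*) Let $\kappa_1,\kappa_2,\ldots$ be the commands of the stage, and let $v_k$ be the last walker of $\kappa_k$. We treat $\mathsf{start}$ as $\kappa_0$. If $\kappa_{k+1}$ performs its test, let $t_k$ be the time of this test and $K_k$ its subject. We call the builders $p_0=v_0,p_1,\ldots$ of the stage *cells*, and we let $p_{n_k}$ be the last cell among $\kappa_0,\ldots,\kappa_k$. We prove the following by induction on $m$, whenever $t_m$ is defined.

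> ($H_m$) At time $t_m$, an arc leads from the node of $p_i$ to the node of $p_{i+1}$ for each $i<n_m$.

Property $H_0$ is vacuous. Assume $H_0,\ldots,H_m$, and let $k\le m$. The subject $K_k$ consists of walkers and is $\mathsf{Ready}$, so it contains a cell. This cell is among $p_0,\ldots,p_{n_k}$, since the first walker of $\kappa_{k+1}$ is young at $t_k$. By $H_k$ and (♦), $K_k$ contains only one cell, say $p_{j_k}$. We say that $\kappa_k$ *ends* and $\kappa_{k+1}$ *begins* at cell $j_k$. We establish four properties for indices up to $m$.

**(a)** *If $\kappa_{k+1}$ reads $\mu$, then some $\kappa_i$ with $i\le k$ writes $\mu$ and has $j_i=j_k$.*

By Lemma 6, $K_k$ contains some $v_i$ that writes $\mu$. This walker shares a node with $p_{j_i}$ from time $t_i$ on, so $j_i=j_k$.

**(b)** *Let $k<m$ and $j=j_k$. If $\kappa_{k+1}$ is a $\mathsf{take}$, then $j_{k+1}=j$. If it is a $\mathsf{build}$, then $j_{k+1}=n_{k+1}$. If it is a $\mathsf{right}$, then either $j_{k+1}=j+1$, or $p_j$ and $p_{j+1}$ both lie in spoiled nodes at time $t_{k+1}$.*

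Let $g$ be the ghost of $\kappa_{k+1}$, and let $u$ be its predecessor. The successor of $g$ is $v_{k+1}$. At time $t_{k+1}$, the ghost is a node by itself, adjacent to $K_{k+1}$ and to the node of $u$. The cell in $K_{k+1}$ precedes $g$ in the lineage, so the lineage connects it to $u$ by a walk that avoids $g$. As the graph is a tree, we get $u\in K_{k+1}$.

For a $\mathsf{take}$ we have $u=v_k$, and for a $\mathsf{build}$ the walker $u$ is the new cell. This proves the first two cases.

For a $\mathsf{right}$, we obtain an arc from the node of $p_j$ to $K_{k+1}$. Let $h=j_{k+1}$. If $h\le j$, this arc closes a directed walk through $K_{k+1}$, which contradicts (♦). Suppose that $h\ge j+2$. The walk through $p_j,\ldots,p_h$ starts at a neighbour of $K_{k+1}$ and meets $K_{k+1}$ only at its end. In a tree, it must enter $K_{k+1}$ from that same neighbour. Hence $p_j$ and $p_{h-1}$ share a node, and (♦) applies to $p_j$ and $p_{j+1}$.

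**(c)** *If $i<k$, and $\kappa_{i+1}$ and $\kappa_{k+1}$ take the same token, then $j_i\ne j_k$.*

The two commands have the same states. By (b), the second walker of $\kappa_{i+1}$ shares a node with $p_{j_i}$ from time $t_{i+1}\le t_k$ on. The subject $K_k$ does not satisfy the state of this walker.

**(d)** *A $\mathsf{take}$ of type $r$ begins at the cell where the most recent write of type $r$ ended.*

Writes and takes of type $r$ alternate, starting with a write. Associate with each the pair consisting of its token and its cell. By induction, each earlier take has the same pair as the write before it. By (a), the present take has the pair of some earlier write. By (c), this is not the pair of an earlier take. It is therefore the pair of the most recent write.

We now prove $H_{m+1}$. There is something to show only if $\kappa_{m+1}$ is a $\mathsf{build}$. If $m=0$, then $j_m=n_m=0$. Otherwise $\kappa_m$ is a $\mathsf{take}$ of type 0, and the most recent write of type 0 is the previous $\mathsf{build}$. Then (b) and (d) give $j_m=n_m$. In both cases $v_m$ shares a node with the last cell and creates the new cell with role $P$. This completes the induction.

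(*The run.*) We show that both takes of the $i$-th completed dequeue block begin at cell $i$. For $i=1$ this follows from (d), since the start block writes its tokens at cell 1.

Assume that the claim holds for $i$. Cell $i$ is not spoiled at the test of the second take. By (b), the $\mathsf{right}$ command after the first take therefore ends at cell $i+1$. If there is another completed dequeue block, its first take begins at cell $i+1$ by (d), so this cell is not yet spoiled. By (b), the last command of block $i$ also ends at cell $i+1$. By (d), the claim holds for $i+1$.

By (b), the only letter written at a cell $i\ge1$ is the letter of the $i$-th $\mathsf{build}$. By (a), this is the letter that the $i$-th dequeue block reads. We have also seen that cell $i+1$ exists during that block. Thus all instructions are executable, and the queue before the $i$-th dequeue consists of the letters of cells $i,i+1,\ldots$. Finally, the state graph returns to $\mathsf{start}$ only through a halt instruction. $\square$

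## 5. Undecidability of Termination

We first show how the chase can follow a given run of $\mathcal M$. We then derive our results for all instances in Section 5.2, and for a given instance in Section 5.3. Let $I_0=\{\mathsf{Init}(c)\}$.

### 5.1 Canonical Chase Sequences

A run that is infinite or ends in $\mathsf{halt}$ determines an *honest path* in the state graph, which visits the blocks of its instructions. The path starts at cell 0. Commands $\mathsf{right}$ and $\mathsf{build}$ increase the current cell by one, $\mathsf{left}$ decreases it, and $\mathsf{take}$ preserves it. The choices are resolved as follows.

- In an enqueue block, go directly to the last cell marked $\star$. Leave it to the right if a cell exists there, and to the left otherwise. Then go directly to the last cell.
- In the $i$-th dequeue block, go directly to cell $i$ before each take.
- When writing a token of type $r$, choose the token that the next take of type $r$ reads, or any token of that type if there is no such take.

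The honest path stays on existing cells and builds only from the last one. It reads only marks that were written at the current cell, and it never takes the same token twice at one cell. For a halting run, it ends in $\mathsf{start}$.

We assign *positions* to terms. The constant $c$ and the $\mathsf{start}$ walker have position 0. Creation with $P$ or $R$ adds one, creation with $Q$ or $R^-$ subtracts one, and creation with any other role preserves the position.

**Lemma 10.** *For each honest path, $\mathcal T_{\mathcal M}$ and $I_0$ have a datalog-first chase sequence whose walkers follow the path and which merges only walkers of equal position. The construction can also be started from any young $\mathsf{start}$ walker that is $\mathsf{Awake}$ and has not created a null.*

*Proof.* We saturate initially and after every generating step. We first apply (3), which yields an $\mathsf{Awake}$ walker with state $\mathsf{start}$. If $w$ is the newest walker and $s$ is the next state of the path, we *serve* $w$ as follows.

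1. Create its three blockers using (5) and (6).
2. Using (8), give the six blocker terms all states except $s$.
3. Apply (9) at $w$ to create a walker with state $s$.
4. Using (8), give the six blocker terms the state $s$. Saturation now seals $w$.
5. If $w$ is not a ghost, create its gate for (12).

We maintain the invariant that $M$ holds exactly at the served walkers that are not ghosts, and that those of position $i$ form one $\mathsf{Ready}$ node, which is cell $i$. No other terms are merged.

In Step 3, the marks read by $w$ hold at its creator because the path is honest. The front terms satisfy the conjuncts $\exists\rho_{s'}.s'$, so the trigger exists. Only the creator of $w$ could satisfy its head, and only if $s$ is the second state of a command. If $s$ is a ghost, then it occurs on no cell. Otherwise the command is a $\mathsf{take}$, which has not been used at this cell before. The trigger is therefore active.

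Consider Step 5. A builder becomes a new $\mathsf{Ready}$ cell. A visitor that is first in its command merges with the cell of its position, by (2) at the cell that created it. The last walker of a command merges with the walker preceding the command's ghost, by (2) at that ghost. No other merges occur, since every $R$-edge outside a blocker increases the position by one, and no blocker term has $M$.

In all cases the node of $w$ ends up $\mathsf{Ready}$, so the next walker becomes $\mathsf{Awake}$. $\square$

We call this sequence *canonical*. It is not fair, since it never applies (12) at a blocker.

### 5.2 Termination on All Instances

**Theorem 11.** *Let $\mathcal M$ be a queue machine without $\mathsf{enq}(\star)$.*

1. *If some run of $\mathcal M$ halts, then $\mathcal T_{\mathcal M}$ and $I_0$ have an infinite, fair, datalog-first chase sequence.*
2. *Otherwise, all fair chase sequences for $\mathcal T_{\mathcal M}$ are finite on all instances.*

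*Proof.* (Claim 1) Follow the canonical sequence for a halting run until the predecessor of the second $\mathsf{start}$ walker $w$ has been served. Then create gates and saturate for as long as possible. This is a finite process, since each term gives rise to boundedly many gates and gates create nothing.

The only irregular term is $c$, at which no trigger is active, and $w$ is the only young walker. By Lemma 7(1), all remaining active triggers are triggers of (5) or (9) at $w$. They become inactive when $w$ is served. Since $w$ is $\mathsf{Awake}$ and has created nothing, we can repeat the whole construction from $w$, and so on forever. The resulting sequence is infinite, fair, and datalog-first.

(Claim 2) Suppose that some instance has an infinite fair sequence. The only state that writes $\star$ is $\mathsf{start}$, so by Lemma 8 there are infinitely many $\mathsf{start}$ walkers. By Lemma 7, two of them belong to the same lineage. By Lemma 9, $\mathcal M$ has a halting run. $\square$

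**Corollary 12.** *For Horn-$\mathcal{ALCHIF}$ TBoxes, universal termination and termination on $I_0$ are $\Pi^0_1$-hard, and so are their datalog-first versions. Moreover, let $\mathcal C$ be a recursively enumerable class of TBoxes that all have universal datalog-first termination. Then some universally terminating Horn-$\mathcal{ALCHIF}$ TBox is not in $\mathcal C$.*

*Proof.* Hardness follows from Proposition 1(1) and Theorem 11. If $\mathcal C$ contained all universally terminating TBoxes, then $\mathcal T_{\mathcal M}\in\mathcal C$ would hold exactly when $\mathcal M$ has no halting run. The latter property is not recursively enumerable. $\square$

Note that $\mathcal T_{\mathcal M}$ has *some* finite fair chase sequence, and hence a finite universal model, on every instance. To see this, apply (9) only when no other trigger is active. At such a point the blockers of each $\mathsf{Awake}$ walker carry all states, so no walker obtains a successor. By Lemma 7, the sequence is finite.

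### 5.3 Termination on a Given Instance

For an infinite run, we obtain fairness by letting the blockers spoil the part of the tape that is no longer needed.

**Theorem 13.** *For the fixed Horn-$\mathcal{ALCHIF}$ TBox $\mathcal T_{\mathcal U}$, deciding termination on a given instance is $\Pi^1_1$-complete.*

*Proof.* (Membership) An infinite chase sequence can be coded by a function on the natural numbers, and being a fair chase sequence is an arithmetical property of this function.

(Hardness) Let $\mathcal U$ and $\pi_x$ be as in Proposition 1(2). Consider the honest path up to the first state of the block for the last enqueue of $\pi_x$. All tokens written so far name instructions of $\pi_x$, so this part of the path depends only on $x$. Follow the canonical sequence along it, and turn the resulting nodes into constants. This gives an instance $I_x$ that is computable from $x$. We show that $I_x$ has an infinite fair chase sequence if and only if $\pi_x$ extends to a recurrent run.

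Suppose that $I_x$ has such a sequence. Prepending the canonical steps gives an infinite fair sequence for $I_0$. It has a single lineage and a single $\mathsf{start}$ walker. By Lemmas 8 and 9, this lineage follows a recurrent run, which extends $\pi_x$.

Conversely, take the canonical sequence of a recurrent run that extends $\pi_x$. The run dequeues infinitely often and enqueues $\star$ infinitely often. Hence the front of the queue, its end, and the last cell marked $\star$ all move to infinity. It follows that only finitely many terms lie below any given position.

Rule bodies are connected and have at most three variables, and each trigger is applied at most once. We can therefore choose times $T_1<T_2<\cdots$, all after the steps that produce $I_x$, with the following properties.

- By time $T_k$, all walkers of position at most $k+1$ have been served.
- After time $T_k$, no applied trigger matches a node of position at most $k+1$.

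At time $T_k$, call a node *old* if it contains a term of position at most $k$. Insert steps that apply, for as long as possible, active triggers matching only old nodes. By Lemma 7(1), the only nulls that these steps create are gates, to which we assign position $k$. Hence finitely many steps are inserted.

The inserted steps change neither the nodes that are not old nor the facts among them. Whether a later canonical trigger is active depends only on its matched nodes and their neighbours, none of which is old. Thus all canonical steps remain applicable.

Finally, every trigger matches only old nodes for all sufficiently large $k$, so it eventually becomes inactive. The resulting sequence is fair and infinite, and it passes through $I_x$. $\square$

We finish this section by restating our results for database dependencies. A rule is *guarded* if one body atom contains all body variables. A *key* on a binary predicate $F$ is the rule $F(x,y)\wedge F(x,z)\to y\approx z$.

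**Corollary 14.** *Corollary 12 and Theorem 13 also hold for sets of guarded equality-free rules, with multi-atom heads and predicates of arity at most two, together with two keys.*

*Proof.* All axioms except (2) are guarded. Replace the axiom of (2) for $\rho\in\{R,R^-\}$ by the guarded rule
$$\mathsf{Ready}(x)\wedge\rho(x,y)\wedge M(y)\to F_\rho(x,y)$$
and a key on the fresh predicate $F_\rho$. Every $F_\rho$-fact that involves a node without constants is derived by this rule. Hence such a node is merged only if it satisfies $M$, and every merge involving a stage node is one that (2) permits. Conversely, fairness and saturation enforce all merges required by (2). The proofs use no other properties of (2). $\square$

## 6. The Parallel Chase

One might hope to regain decidability by fixing the order of rule applications. The *parallel chase* first saturates the instance, which gives the facts at time 0. In round $k+1$, it simultaneously applies all generating triggers that are active at time $k$ and then saturates, which gives the facts at time $k+1$. It terminates if no trigger is active at some time. On equality-free TBoxes, this is the restricted chase of Carral et al. (2016). We show that its timing can store counters.

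**Theorem 15.** *Deciding whether the parallel chase of a Horn-$\mathcal{ALCHI}$ TBox terminates on a given instance is $\Sigma^0_1$-complete.*

*Proof.* Membership is clear. For hardness, we reduce from the halting problem of deterministic two-counter machines started with empty counters (Minsky, 1967). A transition $e$ leads from a state $q$ to a state $q'$ and adds $\delta_i^e\in\{-1,0,1\}$ to counter $c_i$. A state has no transition, one unconditional transition, or two transitions with conditions $c_i=0$ and $c_i>0$. Counter $c_i$ is decremented only under the condition $c_i>0$.

For each unary predicate $A$ that appears with a superscript below, we include the axioms $A\rightsquigarrow A^{(1)}$, $A^{(1)}\rightsquigarrow A^{(2)}$, and $A^{(2)}\rightsquigarrow A^{(3)}$. Thus $A^{(d)}$ appears at a node exactly $d$ rounds after $A$.

The TBox further contains $X\sqsubseteq\exists D.X$, $X\sqsubseteq W$, and $D\sqsubseteq D^-$. For each transition $e$ from $q$ to $q'$ and each $i\in\{1,2\}$, it contains
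$$D\sqsubseteq R_e,\qquad\exists R_e^-.W\sqsubseteq q',\qquad\exists R_e^-.S_i^{(2)}\sqsubseteq B_{e,i},\qquad B_{e,i}^{(2+\delta_i^e)}\sqsubseteq S_i.$$
Finally, it contains the following axioms for each such $e$.

| Condition of $e$ | Move | Blocking axiom |
|---|---|---|
| none | $q^{(3)}\sqsubseteq\exists R_e.W$ | none |
| $c_i>0$ | $q^{(3)}\sqsubseteq\exists R_e.W$ | $q^{(2)}\sqcap S_i\sqsubseteq\exists R_e.X$ |
| $c_i=0$ | $q^{(3)}\sqcap S_i^{(1)}\sqsubseteq\exists R_e.W$ | $q^{(3)}\sqsubseteq\exists R_e.X$ |

The instance is $\{W(c),q_0(c),S_1(c),S_2(c)\}$, where $q_0$ is the initial state. We call $c$ and the nulls created by moves *main* nodes.

Consider a null created by a blocking axiom. In the next round it creates a $D$-successor and otherwise only gates, since it does not yet satisfy any $q^{(2)}$ or $q^{(3)}$. After saturation, the two nulls satisfy $X$ and $W$, and they are joined in both directions by $D$ and all $R_e$. From then on they create only gates. They pass no state and no $S_i$ to a main node. The chase therefore terminates if and only if there are finitely many main nodes.

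Consider a main node created at time $k$, where $k=0$ for $c$. It has exactly one state $q$, from time $k$ on. Let $S_i$ first hold there at time $s_i$, and let
$$c_i=\max(0,\,s_i-k-2).$$
We say that the node *represents* the configuration $(q,c_1,c_2)$. The constant $c$ represents the initial configuration. The moves at the node behave as follows.

- An unconditional move is applied in round $k+4$.
- For a transition with condition $c_i>0$, the blocking null appears at time $\max(k+2,s_i)+1$. The move is applied, in round $k+4$, exactly if this null is absent at time $k+3$. This means $s_i\ge k+3$, that is, $c_i>0$.
- For a transition with condition $c_i=0$, the blocking null appears at time $k+4$. The move is applied, in round $k+4$, exactly if $s_i+1\le k+3$, that is, $c_i=0$.

Thus the node has a main child exactly if the machine has an enabled transition $e$, and this child is created at time $k'=k+4$. The child obtains $B_{e,i}$ at time $\max(k',s_i+2)=k'+c_i$. It therefore obtains $S_i$ at time $k'+c_i+2+\delta_i^e$, so it represents the next configuration. Hence there are finitely many main nodes if and only if the machine halts. $\square$

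## 7. Conclusions

We showed that termination of the restricted chase is undecidable for Horn-$\mathcal{SHIF}$ ontologies, on a given instance and on all instances, with or without priority for datalog and equality rules. No effective hierarchy of acyclicity notions is complete for this logic or its extensions, such as Horn-$\mathcal{SROIF}$. On a given instance, the problem is $\Pi^1_1$-complete for arbitrary fair orders, and it is undecidable for the parallel strategy even without equality.

Several questions remain. Universal termination is $\Pi^0_1$-hard and in $\Pi^1_1$, but we have not determined its exact degree. Our main reduction uses inverse roles, role inclusions, and qualified at-most restrictions, and we do not know which of these can be dropped. Finally, we do not settle universal termination of the parallel chase, or the decidability of whether some fair chase sequence is finite.
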